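# Rolling product menus that admit consistent prices

Claude

*Autonomous unpublished manuscript*

### A structure theorem for periodic unimodular markets

**Abstract** An auction with singleton and swap orders can always be cleared in whole contracts at consistent linear prices. We determine which other combinations an exchange can list without losing this guarantee. Exchanges list each combination anew for every expiration date, so the question concerns infinite periodic matrices. We prove that every finite rolling menu with the guarantee is assembled from periodic flow networks, their duals and narrow chains, by attaching a finite piece at every date. This is a translation-invariant form of Seymour's decomposition theorem. It holds for any number of underlyings and periodic directions, and it implies that total unimodularity of periodic matrices is decidable in every dimension. For a single underlying we obtain a complete list. Up to a common factor and a choice of signs, the menu consists either of singletons and swaps, or of two time spreads and their condor. Apart from small cases, menus of the second kind are not network markets in any system of coordinates.

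## 1 Introduction

Futures exchanges list combinations so that traders can execute several legs at once. The simplest combination swaps one contract for another. Others are common as well: strips and packs cover consecutive expiration dates, and butterflies and condors are spreads between spreads. In an opening auction, the price of each combination should be the signed sum of the prices of its legs. Otherwise the published prices admit arbitrage.

Müller et al. (2017) showed how to achieve this for singleton and swap orders. They read orders as arcs, obtain an integral execution as a minimum cost flow, and take prices from the dual solution. An exchange that wants to admit further products needs to know how far this guarantee extends.

For a fixed finite list of products, the guarantee can be checked by a unimodularity test. However, an exchange specifies product *types*, and each type is listed again whenever a new expiration date opens. We describe all collections of types for which consistent prices exist for every order book and every listing horizon.

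### 1.1 Related work

The connection between unimodularity and competitive equilibria is due to Danilov et al. (2001) and Baldwin and Klemperer (2019). Our Proposition 1 is the elementary version of it for limit orders. Two time-invariant families were well known to satisfy it: singletons and swaps, and intervals of consecutive goods (Rothkopf et al. 1998).

Seymour (1980) decomposed finite regular matroids into graphic matroids, cographic matroids and copies of one exceptional matroid. His theorem is our main tool. Applied to longer and longer horizons, it gives decompositions that need not agree with one another or with the shift in time. Decompositions along 2-separations can be made invariant even for infinite matroids (Aigner-Horev et al. 2016), but 3-separations can cross in more complicated ways (Oxley et al. 2004). We control them by uncrossing a separation with its own shifts. This idea comes from the connectivity theory of transitive graphs (Mader 1970; Watkins 1970).

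Optimization on periodic graphs was studied by Orlin (1984). The closest published classification under a symmetry assumption that we know is that of balanced Cayley graphs of finite abelian groups by Morris et al. (2010). It concerns a different property of finite 0/1 matrices.

### 1.2 Contribution

We prove three results.

First, Theorem 1 gives a finite construction of every finite rolling menu that admits consistent prices. Each step is an operation on product types, so the description does not depend on the horizon.

Second, the guarantee is decidable for all horizons at once (Corollary 1). This holds with two or more periodic directions too, where periodic integer programs can encode the undecidable tiling problem (Berger 1966).

Third, Theorem 2 lists all such menus on one underlying. If plain contracts are listed, there are exactly three families, up to spacing and signs (Corollary 2):

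- singletons and swaps;
- strips;
- plain contracts, the strip of one length $n$, and the time spread of the same length $n$.

The third family is governed by generalized Petersen graphs. We also obtain all totally unimodular convolution matrices with finite support.

## 2 Rolling product menus

There are $r$ underlyings, and the contracts on each are indexed by $\mathbb Z^d$. For futures, $d=1$ and the index is the expiration date. A second coordinate can represent a strike.

**Definition 1** A *product* is a finitely supported integer vector indexed by the contracts. A *menu* is a family of products, called *generators*. It lists all their shifts by $\mathbb Z^d$. The menu is *finite* if it has finitely many generators.

An order $i$ has a vector $Q_i$, which is a listed product or its negative, a quantity $\overline\delta_i\in\mathbb N_+$, and a limit price $p_i\in\mathbb Z$. The trader pays at most $p_i$ per unit of $Q_i$. As in Müller et al. (2017), the exchange seeks executions $\delta$ and contract prices $\pi$ with

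$$\sum_i Q_i\delta_i=0,\qquad 0\le\delta_i\le\overline\delta_i,\qquad \delta_i\in\mathbb Z, \tag{1}$$

$$\delta_i>0\ \Rightarrow\ p_i\ge\pi^\top Q_i,\qquad \delta_i<\overline\delta_i\ \Rightarrow\ p_i\le\pi^\top Q_i. \tag{2}$$

We allow real prices.

**Definition 2** A menu is *consistent* if (1) and (2) have a solution for every finite order book.

Menus are finite until Section 5.

## 3 Modeling products as Laurent polynomials

Let $\Gamma\cong\mathbb Z^d$ be the group of Laurent monomials in $z_1,\dots,z_d$. Put $R=\mathbb Q[\Gamma]$, and let $K$ be its field of fractions. A product is a vector of $r$ Laurent polynomials, and a shift is multiplication by some $\gamma\in\Gamma$.

**Example 1** For $r=d=1$, the plain contract is $1$, a time spread is $1-z^n$, and a strip is $s_n(z)=1+z+\dots+z^{n-1}$. The butterfly is $(1-z)^2$, and a condor is $(1-z^a)(1-z^b)$.

The products of a menu $F=(f_1,\dots,f_k)$ form a family $E$ indexed by $\Gamma\times\{1,\dots,k\}$. Equal vectors with different indices count as different elements. The shifts of one generator form an *orbit*.

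For a family $X$ of vectors, $\langle X\rangle$ is its rational span and $\mathbb ZX$ its integer span. A *relation* is a finitely supported vector of rational coefficients whose linear combination vanishes. A *circuit* is a nonzero relation with minimal support, or that support itself.

**Proposition 1** *For a family $S$ in a rational vector space, the following are equivalent.*

*(a) Every circuit is a multiple of a $0/{\pm1}$ vector.*

*(b) If $X\subseteq S$ and $v\in S\cap\langle X\rangle$, then $v\in\mathbb ZX$.*

*(c) $\langle X\rangle\cap\mathbb ZS=\mathbb ZX$ for all $X\subseteq S$.*

*Call such a family* regular. *A menu is consistent if and only if its products form a regular family.*

*Proof* Clearly (c) implies (b). Under (b), each coefficient of a circuit divides all the others, which gives (a). Under (a), every basis $B\subseteq S$ of $\langle S\rangle$ satisfies $\mathbb ZB=\mathbb ZS$. Choosing $B$ to extend a maximal independent subset of $X$ gives (c).

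Suppose the products are regular, and write the $Q_i$ in a basis chosen among them. All such bases generate the same lattice, so the resulting matrix is totally unimodular. Hence maximizing $\sum p_i\delta_i$ over the linear relaxation of (1) has an integral solution. Condition (2) is complementary slackness.

Conversely, take a circuit with coprime integer coefficients $x_i$, not all $\pm1$. Place one order with $\overline\delta_i=p_i=1$ on each of its products, choosing signs so that all $x_i>0$. Only $\delta=0$ satisfies (1). Then (2) requires $\pi^\top Q_i\ge1$ for all $i$, contradicting $\sum x_iQ_i=0$. ∎

Consistency therefore depends only on the module of relations
$$L=\Big\{x\in R^k:\ \sum_i x_if_i=0\Big\}.$$
We may thus allow arbitrary generators in $K^r$. Two menus are *equivalent* if they have the same relations after reordering generators and multiplying them by elements of $\pm\Gamma$. Menus with the same relations differ by a $K$-linear isomorphism between their $K$-spans.

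We use standard facts on finite matroids (Oxley 2011). The orthogonal complement of the relation space of a finite regular family is again such a space. If a finite regular family has a graphic matroid, its relations are the circulations of a directed graph. By (b), regularity survives *contraction* of any subfamily $C$, which means passing to the quotient by $\langle C\rangle$.

Let $y\mapsto\bar y$ be the involution of $K$ that inverts all monomials. Since $L$ is shift-invariant, the finitely supported vectors orthogonal to $L$ form the module
$$L^*=\Big\{y\in R^k:\ \sum_i\bar x_iy_i=0\text{ for all }x\in L\Big\}.$$
It is cut out by $K$-linear equations, so it is the relation module of a menu $F^*$, the *dual* of $F$. Linear algebra over $K$ gives $L^{**}=L$.

**Lemma 1** *The dual of a consistent menu is consistent.*

*Proof* Let $Y\subseteq E$ be finite. The vectors of $L^*$ supported in $Y$ form the orthogonal complement of the projection of $L$ to $Y$. That projection is the relation space obtained by contracting $E\setminus Y$, and the contracted family is regular. ∎

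We can now define the building blocks. A *sign group* is a subgroup $H$ of $\pm\Gamma$ with $-1\notin H$. A *port* is either one nonzero vector, or three vectors that sum to zero and span a rational plane.

**Definition 3** There are three kinds of *basic menu*.

1. In a *flow menu*, every generator is $e_a$ or $e_a-\alpha e_b$, where $e_a,e_b$ are unit vectors, possibly equal, and all $\alpha$ belong to one sign group.
2. A *tension menu* is the dual of a flow menu.
3. In a *chain menu*, the $k$ generators themselves form a regular family. They include a port $P$ and, as separate generators, a shift $\zeta P$ with $1\ne\zeta\in\Gamma$. The $R$-module $L$ is generated by the rational relations among the $k$ generators and the $|P|$ relations saying that the second port is the shift of the first.

For $H=\Gamma$, flow menus are the markets of Müller et al. (2017). Other sign groups only reverse the signs of some contracts. Indeed, let $\rho$ run through representatives of the cosets of $\pm H$ in $\pm\Gamma$. The vectors $\rho\eta e_a$ with $\eta\in H$ form a rational basis of $R^r$, and in this basis each product is a singleton or a swap. A chain menu consists of copies of one finite market, each meeting the next in a port.

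**Definition 4** Let $F'$ be a menu in $K^r$ whose generators include a port $P$. A *gadget* is a finite family
$$A\subseteq\langle P\rangle\oplus\mathbb Q^s\subseteq K^r\oplus K^s,\qquad s\ge0,$$
such that $A\cup P$ is regular. *Attaching* it produces the menu $F'\cup A$.

A gadget introduces $s$ new underlyings. At each date they interact with the rest of the market only through that date's port.

## 4 Derivation of the structure theorem

**Theorem 1 (Structure theorem)** *A finite menu is consistent if and only if it can be obtained from basic menus in finitely many steps, each of which takes a direct sum, attaches a gadget, deletes a generator, or passes to an equivalent menu.*

For a subfamily $A$ of a family $S$, put
$$U(A)=\langle A\rangle\cap\langle S\setminus A\rangle,\qquad \lambda(A)=\dim U(A).$$
Write $\lambda_W$ for this function on a finite subfamily $W$. The value $\lambda_W(A\cap W)$ is nondecreasing in $W$ and has supremum $\lambda(A)$. Consequently, a pointwise limit of sets with $\lambda\le c$ has $\lambda\le c$. The usual inequalities also carry over from finite matroids:

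$$\lambda(A\cap B)+\lambda(A\cup B)\le\lambda(A)+\lambda(B), \tag{3}$$

$$\lambda(A\setminus B)+\lambda(B\setminus A)\le\lambda(A)+\lambda(B). \tag{4}$$

A menu and its dual have the same function $\lambda$. To see this, note that $x\mapsto\sum_{e\in A}x_ee$ maps $L$ onto $U(A)$. Its kernel consists of the relations whose restriction to $A$ lies in $L=L^{**}$. So $\lambda(A)$ is the rank of the form $(x,y)\mapsto\sum_{e\in A}x_ey_e$ on $L\times L^*$.

### 4.1 Gluing and cutting along ports

The next two lemmas are vector forms of classical facts about 2-sums and 3-sums (Seymour 1980). We give proofs that apply to infinite families.

**Lemma 2** *(a) If a regular family contains a port $P$ and a subfamily $X$, then $\langle X\rangle\cap\langle P\rangle$ is spanned by elements of $P$.*

*(b) If regular families $S_1,S_2$ both contain a port $P$ and $\langle S_1\rangle\cap\langle S_2\rangle=\langle P\rangle$, then $S_1\cup S_2$ is regular.*

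*Proof* (a) Otherwise $|P|=3$ and the intersection is a line containing no element of $P$. Modulo $\langle X\rangle$, the three vectors become nonzero and parallel. By regularity they are then equal up to sign, so they cannot sum to zero.

(b) Let $X_j\subseteq S_j$, and let $v\in S_1$ lie in $\langle X_1\cup X_2\rangle$. Put $P'=P\cap\langle X_2\rangle$. By (a), $v\in\langle X_1\cup P'\rangle$. Regularity gives $v\in\mathbb Z(X_1\cup P')$ and $P'\subseteq\mathbb ZX_2$. The case $v\in S_2$ is symmetric. ∎

*Proof of sufficiency in Theorem 1* Flow menus are regular because incidence matrices are totally unimodular. Lemma 1 covers tension menus. Direct sums, deletions and equivalence preserve regularity.

In a chain menu, shifts by different cosets of the group generated by $\zeta$ form direct summands. Within one coset, consider the copies $\zeta^jF$. Summing a shifted generating relation over the copies with $j<n$ gives a vector of $\langle\zeta^nP\rangle$. The same therefore holds for every relation. Thus copy $n$ meets the span of the earlier copies exactly in $\langle\zeta^nP\rangle$, and Lemma 2 applies inductively to any finite run of copies.

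For a gadget, add the shifts $\gamma A$ one at a time. The spaces $\gamma\mathbb Q^s$ are independent, so $\langle\gamma(A\cup P)\rangle$ meets the span of the existing products exactly in $\langle\gamma P\rangle$. Apply Lemma 2 again. ∎

We say that $A$ *sees* a line in $U(A)$ if that line equals $\langle X\rangle\cap U(A)$ for some $X\subseteq A$.

**Lemma 3** *Let $(A,B)$ be a partition of a regular family $S$, and put $U=U(A)$.*

*(a) If $\lambda(A)=2$ and $A$ sees at most two lines, then $A$ is the disjoint union of two sets with $\lambda\le1$.*

*(b) Suppose that $\lambda(A)=1$, or that $\lambda(A)=2$ and both sides see at least three lines. On each line seen by $A$, choose a primitive vector of the lattice $\Lambda=U\cap\mathbb ZS$. With suitable signs these vectors form a port $P$ spanning $U$, and $S\cup P$ is regular.*

*Proof* (a) Choose a basis $p_1,p_2$ of $U$ such that every line seen by $A$ contains $p_1$ or $p_2$. No circuit of $A\cup\{p_1,p_2\}$ contains both, since its other elements would see a third line. So $p_1$ and $p_2$ lie in different components, and we can split $A=A_1\cup A_2$ with
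$$\langle A_1,p_1\rangle\cap\langle A_2,p_2\rangle=0.$$
Suppose $a_1=a_2+b$ with $a_j\in\langle A_j\rangle$ and $b\in\langle B\rangle$. Then $b\in U$, which forces $a_1\in\langle p_1\rangle$. Thus $\lambda(A_1)\le1$, and likewise for $A_2$.

(b) First let $\lambda(A)=2$. Let $p,q\in\Lambda$ be primitive vectors on distinct lines, seen through $X\subseteq A$ and $X'\subseteq B$ respectively. By Proposition 1(c), each $u\in\Lambda$ is a sum $a+b$ with $a\in\mathbb ZX$ and $b\in\mathbb ZX'$. Both summands lie in $U$, so $a\in\mathbb Zp$ and $b\in\mathbb Zq$. Hence $p,q$ is a basis of $\Lambda$.

Take primitive vectors $q_1,q_2,q_3$ on any three lines seen by $B$. Sign them so that $\sum c_iq_i=0$ with all $c_i>0$. For a primitive $p$ on a line seen by $A$, the vector $(\det_\Lambda(p,q_i))_i$ has entries $0,\pm1$ and is orthogonal to $c$. Distinct lines give nonproportional vectors.

Such a vector requires an equation $c_i=c_j$ or $c_i=c_j+c_l$, and each equation accounts for one vector up to sign. Three of these equations can hold only if $c_1=c_2=c_3$. In that case each of the vectors has a zero entry, so $p=\pm q_i$ for some $i$. Both sides therefore see the same three lines. The $q_i$ form a port $P$, and any two of them generate $\Lambda$.

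If $\lambda(A)=1$, let $P$ consist of a generator of $\Lambda$.

We show in both cases that $B\cup P$ is regular. Let $X\subseteq B\cup P$, and let $v\in B\cup P$ lie in $\langle X\rangle$. There is an $X_A\subseteq A$ with $\langle X_A\rangle\cap U=\langle X\cap P\rangle$. By Proposition 1(c), $v=a+b$ with $a\in\mathbb ZX_A$ and $b\in\mathbb Z(X\cap B)$. Since $a=v-b\in\langle B\rangle$, we have
$$a\in\langle X\cap P\rangle\cap\Lambda=\mathbb Z(X\cap P).$$
Thus $v\in\mathbb ZX$. By symmetry $A\cup P$ is regular, and Lemma 2 finishes the proof. ∎

### 4.2 Connected menus and chains

A menu is *connected* if any two of its products lie in a common circuit. Equivalently, $\lambda(A)\ge1$ for every nonempty proper subset $A\subset E$.

We first reduce to this case. Shifts permute the components of $E$. If they do not act transitively on the components, $F$ is equivalent to a direct sum of menus with fewer generators.

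Otherwise, shift all generators into one component, and let $\Gamma'$ be its stabilizer. That component is indexed by $\Gamma'\times\{1,\dots,k\}$. If $L'$ denotes its relations, then $L=RL'$. Let $K'$ be the field of fractions of $\mathbb Q[\Gamma']$, and write the generators in a basis of their $K'$-span. This gives a connected menu over $\Gamma'$ with relations $L'$. Regarded over $\Gamma$, it has relations $RL'$, because $R$ is free over $\mathbb Q[\Gamma']$. So it is equivalent to $F$.

Every construction over $\Gamma'$ is also a construction over $\Gamma$. We may therefore replace $\Gamma$ by $\Gamma'$. For the rest of Sections 4.2 to 4.4, $F$ is consistent and connected, and $d\ge1$.

For $d=1$, a *left set* is a set that contains $z^nf_i$ for all $i$ when $n$ is sufficiently small, and for no $i$ when $n$ is sufficiently large.

**Lemma 4** *If $\lambda(A)<\infty$, then $A$ or its complement is finite or, when $d=1$, a left set.*

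*Proof* Clear denominators so that all generators lie in $R^r$. Form a graph on $E$ by joining $\gamma f_i$ to each $\gamma f_j$ and each $z_l\gamma f_i$. It has finitely many edges up to shifts. For each of these, fix a circuit containing both ends.

If infinitely many edges leave $A$, then $A$ splits infinitely many shifts of one circuit. For each such shift, the part of the relation inside $A$ sums to a nonzero vector of $U(A)$. Infinitely many of these vectors have disjoint supports, contradicting $\lambda(A)<\infty$.

So only finitely many edges leave $A$. The graph is the product of the grid $\mathbb Z^d$ and a finite complete graph, and its finite cuts have the stated form. ∎

**Proposition 2** *Suppose $d=1$ and some left set has $\lambda\le2$. After shifting generators, there is a port $P$ such that $F\cup P\cup zP$ is a chain menu.*

*Proof* Let $\ell\in\{1,2\}$ be the minimum of $\lambda$ over left sets. By (3), the minimizers are closed under finite intersections. Replace a minimizer $A$ by $\bigcap_{n\ge0}z^nA$. This is a finite intersection, since $z^nA\supseteq A$ for large $n$. Now $A\subseteq zA$, so after shifting generators
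$$A=\{z^nf_i:n<0\},\qquad B=E\setminus A=\{z^nf_i:n\ge0\}.$$

If $\ell=2$, both sides see at least three lines. Otherwise Lemmas 3(a) and 4 would give a left set with $\lambda\le1$. Lemma 3(b) yields a port $P$ spanning $U(A)$ such that $E\cup P$ is regular. Apply it again to the partition $(zB,\ zA\cup P)$. The spans, the lattice and the lines seen by $zB$ are unchanged by adding $P$, so $E\cup P\cup zP$ is regular.

It remains to generate the relations. Put $V=\langle F\cup P\cup zP\rangle$, the rational span of the new generators. Then $V\subseteq\langle zA\rangle\cap\langle B\rangle$. After a shift, a relation has the form $\sum_{n=-m}^0z^nv_n=0$, where each $v_n$ is a rational combination of these generators. The terms with $n<0$ lie in $\langle A\rangle$, so $v_0\in\langle P\rangle$.

If $m>0$, a rational relation rewrites $v_0$ in terms of $P$. The port relations then move it into the term with $n=-1$. Induction on $m$ completes the proof. ∎

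### 4.3 Removing gadgets

From now on, assume that Proposition 2 does not apply. By Lemma 4,

$$\text{every }A\subseteq E\text{ with }\lambda(A)\le2\text{ is finite or cofinite.} \tag{5}$$

Call $F$ *3-connected* if $\lambda(A)\ge2$ whenever both $A$ and its complement have at least two elements.

**Lemma 5** *Let $A$ be finite with $\lambda(A)=\ell$. Suppose $\ell=1$, or $\ell=2$ and $F$ is 3-connected. Then $|A\cap\gamma A|<\ell$ for every $\gamma\ne1$.*

*Proof* Suppose not, and put $A_n=A\cup\gamma A\cup\dots\cup\gamma^nA$. The finite set $A_n\cap\gamma^{n+1}A$ has at least $\ell$ elements, so it has $\lambda\ge\ell$. Induction with (3) gives $\lambda(A_n)\le\ell$.

The union of all $A_n$ therefore has $\lambda\le2$. It is infinite, and it misses $\gamma^{-m}A$ for all large $m$. This contradicts (5). ∎

Call a finite set $A$ *reducible* if it meets each orbit at most once and one of the following holds:

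- $\lambda(A)=1$ and $|A|\ge2$;
- $F$ is 3-connected, $\lambda(A)=2$ and $|A|\ge4$.

**Proposition 3** *If there is a reducible set, then, up to equivalence, $F$ arises from a consistent menu with fewer generators by attaching a gadget and deleting its port.*

*Proof* Shift generators so that the reducible set $A$ consists of generators. If $\lambda(A)=2$, then 3-connectivity and Lemma 3(a) show that both sides see at least three lines. Lemma 3(b) gives a port $P$ with $|P|<|A|$.

The shifts of $A$ are pairwise disjoint. Hence

$$\gamma'P\subseteq\langle E\setminus\gamma A\rangle\qquad\text{for all }\gamma,\gamma'\in\Gamma. \tag{6}$$

Adding other ports to the complement of $\gamma A$ thus changes neither $U(\gamma A)$, nor its lattice, nor the lines seen by $\gamma A$. The complement loses no visible line. By Lemma 3(b), we can add the ports $\gamma P$ one at a time and retain regularity. So $F'=(F\setminus A)\cup P$ is consistent.

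Write $\langle A\rangle=\langle P\rangle\oplus W$. We claim that a rational basis of $W$ is $K$-independent modulo the $K$-span of $F'$. After clearing denominators, a dependence would express a finite sum $\sum_\gamma\gamma w_\gamma$, with $w_\gamma\in W$ not all zero, as a rational combination of products of $F'$. Fix $\gamma$. By (6) and disjointness, every other term of this equation lies in $\langle E\setminus\gamma A\rangle$. Thus $w_\gamma\in U(A)\cap W=0$, a contradiction.

Identifying $W$ with $\mathbb Q^s$ now exhibits $A$ as a gadget attached to $F'$. ∎

### 4.4 Flow and tension menus

The matroid $R_{12}$ is represented over $GF(2)$ by the columns $1,\dots,12$ of $[\,I_6\mid D\,]$, where
$$D=\begin{pmatrix}1&1&1&0&0&0\\1&1&0&1&0&0\\1&0&0&0&1&0\\0&1&0&0&0&1\\0&0&1&0&1&1\\0&0&0&1&1&1\end{pmatrix}.$$
Put $X_1=\{1,5,9,2,6,10\}$ and $X_2=\{3,4,7,8,11,12\}$. We use two results of Seymour (1980); see also Truemper (1998, Sect. 11.3).

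**(S1)** A finite 3-connected regular matroid with more than ten elements and no $R_{12}$ minor is graphic or cographic.

**(S2)** If a finite regular matroid on $W$ has an $R_{12}$ minor, labeled as above, then some $A\subseteq W$ satisfies $X_1\subseteq A$, $X_2\cap A=\emptyset$ and $\lambda_W(A)\le2$.

We also need the following property:

$$\text{in }R_{12},\text{ every four-element subset of }X_1\text{ or of }X_2\text{ has }\lambda\ge3. \tag{7}$$

Both $X_1$ and $X_2$ have rank 4, and $X_1$ consists of the triangles $\{1,5,9\}$ and $\{2,6,10\}$. Modulo the span of $X_2$, each remains a triangle. A four-element subset of $X_1$ that contains a triangle has rank 3, and its complement has rank 6. Any other such subset has rank 4, and its complement has rank at least 5. This proves (7) for $X_1$. Since $D$ is symmetric, exchanging $i$ with $i+6$ maps $R_{12}$ to its dual and $X_1$ to $X_2$, which gives the other half.

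**Proposition 4** *If (5) holds and there is no reducible set, then $F$ or $F^*$ is equivalent to a flow menu whose matrix has full row rank over $K$.*

*Proof* By (5) and Lemma 5, a failure of 3-connectivity would give a reducible set with $\lambda=1$. So $F$ is 3-connected, and hence so is $F^*$.

*Step 1: No finite subfamily of $E$ has an $R_{12}$ minor.* Suppose there is one. Apply (S2) to this minor in an increasing sequence of finite sets exhausting $E$, and pass to a pointwise convergent subsequence. We obtain a set $A$ with $\lambda(A)\le2$ that separates $X_1$ from $X_2$. By (5), after complementing if necessary, $A$ is finite. It contains one of the two sets, say $X_j$, and avoids the other.

Consider any finite $A$ with $|A|\ge4$ and $\lambda(A)=2$. It is not reducible, so it meets a shift $\gamma A$ with $\gamma\ne1$. By Lemma 5, $A\cap\gamma A=\{e\}$. Both $A\setminus\gamma A$ and $\gamma A\setminus A$ have $\lambda\ge2$, so (4) gives $\lambda(A\setminus\{e\})=2$.

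We can therefore remove elements from our set one at a time, keeping $\lambda=2$, until exactly four elements of $X_j$ remain. As $\lambda$ does not increase in minors, this contradicts (7).

*Step 2: Every finite $Y\subseteq E$ with $|Y|>10$ lies in a graphic or cographic minor of a finite subfamily.* Consider the following property of a finite matroid $N$ containing $Y$:

$$\lambda_N(A)\le1\quad\Longrightarrow\quad\min\{|Y\cap A|,\ |Y\setminus A|\}\le\lambda_N(A). \tag{8}$$

Some finite subfamily of $E$ has this property. Otherwise a limit of violating sets would contradict connectivity or 3-connectivity. Take a minimal minor $N$ of that subfamily which contains $Y$ and satisfies (8).

The matroid $N$ is connected, since components avoiding $Y$ could be deleted. Suppose it has a 2-separation. By (8), one side $A$ contains at most one element of $Y$. Choose $e\in A$, in $Y$ if possible. Write $N$ as a 2-sum. In the part containing $A$, take a circuit through $e$ and the base point, contract its other elements, and delete the elements outside it. This replaces $A$ by $e$. Every separation of the smaller minor lifts to a separation of $N$ of the same order, by putting $A$ on the side of $e$. So (8) persists, contradicting minimality.

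Hence $N$ is 3-connected. Step 1 and (S1) prove the claim.

*Step 3: $L$ or $L^*$ is the space of finite circulations of a directed graph.* Let $X\subseteq E$ be finite. The projections of $L$ and $L^*$ to $X$ are finite-dimensional. Choose $Y\supseteq X$ so large that vectors supported in $Y$ already give these projections. Let $N$ be the minor from Step 2, with relation space $L_N$.

The space $L_N$ contains the vectors of $L$ supported in $Y$, and $L_N^\perp$ contains those of $L^*$. A vector of $L_N$ supported in $X$ is therefore orthogonal to all of $L^*$, and so belongs to $L$. With the symmetric argument, we obtain
$$L_N\cap\mathbb Q^X=L\cap\mathbb Q^X,\qquad L_N^\perp\cap\mathbb Q^X=L^*\cap\mathbb Q^X.$$
One of these is the circulation space of a directed graph with arc set $X$. The same alternative holds along an exhausting sequence of sets $X$, and hence for all $X$. The remaining argument uses only 3-connectivity, so we may assume that it holds for $L$.

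There are finitely many directed graphs without isolated nodes on a given finite arc set. König's lemma therefore gives a directed graph $G$ with arc set $E$ whose finite circulations are exactly $L$.

*Step 4: The graph is periodic.* The graph $G$ is simple and 3-connected, since a loop, two parallel arcs or a separator of at most two nodes would contradict the connectivity properties of $F$.

We now use the argument behind Whitney's uniqueness theorem. A hyperplane of the cycle matroid consists of the arcs inside the two parts of a partition of the nodes into connected sets. It is connected as a matroid exactly when one part is a single node, because deleting a node leaves $G$ 2-connected. So the stars of the nodes are determined by $L$. Shifts permute the stars, and $\Gamma$ acts on the underlying undirected graph.

Let $\partial e$ be the head of $e$ minus its tail. Then $\gamma(\partial e)=\pm\partial(\gamma e)$. The sign is constant along every circuit, because shifts preserve $L$. By connectivity it depends only on $\gamma$, and it defines a homomorphism $\chi:\Gamma\to\{\pm1\}$. Let $\gamma$ act on formal combinations of nodes by $u\mapsto\chi(\gamma)\gamma(u)$. With this action, $\partial$ is an $R$-linear map on $R^k$ with kernel $L$.

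Suppose that nodes $u,v$ are fixed by $\gamma,\gamma'\ne1$ respectively. Then
$$h=(1-\chi(\gamma)\gamma)(1-\chi(\gamma')\gamma')\ne0$$
annihilates $u-v$. A path gives $x\in R^k$ with $\partial x=u-v$. Thus $hx\in L$, hence $x\in L$, and $u=v$.

So at most one node has a nontrivial stabilizer, and such a node is fixed by all of $\Gamma$. It plays the role of cash. Delete its coordinate, which does not change the kernel of $\partial$. The remaining nodes form finitely many free orbits, say $s$, and their span is $R^s$. In these coordinates each node is $\alpha e_a$ with $\alpha$ in the sign group $\{\chi(\gamma)\gamma:\gamma\in\Gamma\}$.

Up to factors in $\pm\Gamma$, the images of the $k$ generators under $\partial$ thus form a flow menu with relations $L$. Since $G$ is connected, the image of $\partial$ has rational codimension at most one in $R^s$. As $d\ge1$, its rank over $K$ is $s$. ∎

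### 4.5 Completing the proof

*Proof of necessity in Theorem 1* Use induction on $k$, for all $d$ simultaneously. By Section 4.2 we may assume that $F$ is connected. A menu with one generator is equivalent to a flow menu. If $d=0$ and $k>1$, then $f_1\ne0$, and the other generators form a gadget attached to the menu $(f_1)$ at the port $\{f_1\}$.

For $d\ge1$, one of Propositions 2, 3 and 4 applies. Propositions 2 and 4 give a construction directly, and Proposition 3 reduces $k$. ∎

**Corollary 1** *Consistency of finite menus is decidable, with $d$ and $r$ part of the input. In particular, one can decide whether the infinite periodic matrix given by a finite matrix of integer Laurent polynomials is totally unimodular.*

*Proof* Run two searches in parallel. One enumerates finite subfamilies and looks for a circuit violating Proposition 1(a). The other enumerates constructions from Theorem 1, including all shifts and signs used.

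Each step of a construction can be checked. The checks use linear algebra over $K$, lattice computations for sign groups, regularity tests on finite families, and Gröbner bases for the generation condition of a chain menu. Exactly one search succeeds.

Finally, a matrix is totally unimodular if and only if its columns and the unit vectors together form a regular family. ∎

For a consistent menu, every order book has a totally unimodular clearing matrix after a change of basis. The weighted objective of Müller et al. (2017) therefore applies. A single linear program gives prices and an execution that maximizes surplus first and volume second.

## 5 Menus on a single underlying

Now let $r=1$, and allow infinite menus. Call two generators *associated* if their quotient lies in $\pm\Gamma$. We assume that the generators are nonzero and pairwise not associated.

**Theorem 2 (Classification)** *A menu $F$ on one underlying is consistent if and only if there are $h\in K\setminus\{0\}$ and a sign group $H$ such that, up to association, one of the following holds.*

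*(i) Every element of $hF$ is $1$ or $1-\alpha$ with $\alpha\in H$.*

*(ii) $hF=\{1-\alpha,\ 1-\beta,\ (1-\alpha)(1-\beta)\}$ with $\alpha,\beta\in H$.*

We call the menus in (ii) *condor menus*.

*Proof* Type (i) is a flow menu. For type (ii), the relations are, up to signs and order, the polynomial vectors in the $K$-row space of

$$\begin{pmatrix}1-\alpha&0&1\\0&1-\beta&-1\end{pmatrix}. \tag{9}$$

So it is dual to the flow menu obtained by inverting the monomials in (9). This proves sufficiency.

Conversely, let $F$ be consistent, and suppose first that it is finite with $k\ge2$. Its rank over $K$ is one, so it is not a direct sum. By Section 4.2 we may assume that it is connected. We then have $d\ge1$, since parallel vectors in a regular family agree up to sign. We go through the three propositions.

*The case of Proposition 3.* Rank one forces $s=0$, so $A\subseteq\langle P\rangle$. By Lemma 2(a), each element of $A$ agrees up to sign with an element of $P$. As $|A|>|P|$, two generators are associated. So this case does not occur.

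*The case of Proposition 4.* If $F$ is equivalent to a flow menu of full row rank, that menu has one row, and (i) holds.

Otherwise $F^*$ has a flow matrix with $k-1$ independent rows. After inverting monomials, these rows are relations of $F$. Each has at least three terms, because generators are nonzero and not associated. Each column has at most two terms. Therefore $3(k-1)\le2k$, and $k\le3$.

If $k=2$, the relation is $uf_1+vf_2=0$, where $u,v$ have the form in (i). So $F$ is proportional to $(v,-u)$.

If $k=3$, every row has three terms and every column has two. Either one column or all three columns meet both rows. In the first case the relations have the form (9), and (ii) holds. In the second they can be written as $(1,1,1)$ and $(\alpha_1,\alpha_2,\alpha_3)$ with $\alpha_i\in H$. Then $F$ is proportional to $(\alpha_2-\alpha_3,\ \alpha_3-\alpha_1,\ \alpha_1-\alpha_2)$, and (i) holds.

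*The case of Proposition 2.* Keep the notation $\ell$, $P$, $V$ of its proof. The quotient of $K\otimes V$ by $\ell$ port relations has dimension one, so $\dim V\le\ell+1$. No nonzero finite-dimensional rational subspace of $K$ is shift-invariant. Hence $V=\langle P\cup zP\rangle$ has dimension $\ell+1$.

If $\ell=1$, divide by the port vector. The regular family $F\cup P\cup zP$ then has the basis $1,z$. Up to sign, it can additionally contain $1-z$ or $1+z$, but not both. This gives (i).

If $\ell=2$, Lemma 2(a) shows that $P$ and $zP$ share a vector up to sign. After division by an element of $P$, we therefore have $P=\{1,-\alpha,\alpha-1\}$ with $\alpha=\pm z$. Up to sign, the family contains
$$1,\quad\alpha,\quad\alpha^2,\quad1-\alpha,\quad\alpha-\alpha^2.$$
Expand a further element $c_0+c_1\alpha+c_2\alpha^2$ in the bases formed from these five vectors. Regularity shows that every sum of consecutive coefficients $c_j$ is $0$ or $\pm1$. The only further possibilities, up to sign, are $1-\alpha^2$ and $1-\alpha+\alpha^2$. They cannot both occur, because
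$$(1-\alpha^2)+(1-\alpha+\alpha^2)+\alpha-2\cdot1=0$$
is a circuit. If the second is absent, (i) holds. If the first is absent, multiply by $1+\alpha$. Every generator becomes associated to $1-(-\alpha)^n$ for some $n\in\{1,2,3\}$, and again (i) holds.

*Infinite menus.* Every finite submenu with at least four generators has type (i). We show that two fixed generators $f_1,f_2$ leave at most two choices for $h$, up to association.

Order the monomials lexicographically. Up to association, write $hf_1=1-\alpha$ and $hf_2=1-\beta$, where each of $\alpha,\beta$ is zero or has monomial greater than $1$. Then $q=(1-\alpha)/(1-\beta)$ is the unique associate of $f_1/f_2$ with lowest term $1$. We have $\alpha\ne\pm\beta$, so the lowest term of $q-1=(\beta-\alpha)/(1-\beta)$ is $\beta$ or $-\alpha$. Either choice determines both $\alpha$ and $\beta$, and hence $h$.

One of the two candidates therefore works for all finite submenus. The elements $\alpha$ that occur generate a sign group, because every finite set of them does. ∎

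**Corollary 2** *A menu of Laurent polynomials that contains $1$ is consistent if and only if, up to association, it is contained in one of the following menus:*

*(a) $\{1\}\cup\{1-\alpha:\alpha\in H\}$ for a sign group $H$;*

*(b) $\{s_n(\alpha):n\ge1\}$;*

*(c) $\{1,\ s_n(\alpha),\ 1-\alpha^n\}$ for one $n\ge1$.*

*In (b) and (c), $\alpha$ is a fixed element of $\pm\Gamma\setminus\{\pm1\}$. In particular, the convolution matrix of a nonzero Laurent polynomial is totally unimodular if and only if the polynomial is associated to some $s_n(\alpha)$.*

*Proof* Multiplication by $1-\alpha$ turns (b) into a flow menu and (c) into a condor menu.

Conversely, in Theorem 2 the element $h=h\cdot1$ belongs to $hF$ and divides all its other elements. If $h$ is associated to $1$, we obtain (a). It cannot be the product in (ii), which does not divide its factors. So the remaining case is $h=1-\alpha$. This divides $1-\beta$ exactly when $\beta$ is an integer power of $\alpha$. Types (i) and (ii) then give (b) and (c).

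The last assertion follows by considering the menu $(1,f)$ and noting that $1-\alpha=s_2(-\alpha)$. ∎

We finally show that the condor menus cannot be absorbed into the network model, even by changes of coordinates that depend on the date.

**Proposition 5** *Suppose the subgroup generated by $\beta$ has index at least three in the group generated by $\alpha$ and $\beta$. Then the condor menu has a finite subfamily whose matroid is not graphic. No further generator on the same underlying can be added without losing consistency.*

*Proof* The flow menu (9) is a generalized Petersen graph with two layers of nodes. The first layer has steps $\alpha$, the second has steps $\beta$, and corresponding nodes are joined.

The nine elements $\alpha^i\beta^j$ with $0\le i,j\le2$ are distinct. They carry three disjoint paths in the first layer and three in the second. Each of the former is adjacent to each of the latter, which gives a $K_{3,3}$ minor.

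Let $Y$ contain all arcs incident with these eighteen nodes. Contracting the arcs outside $Y$ leaves a finite nonplanar graph. By the proof of Lemma 1, the condor products in $Y$ represent its bond matroid. This is not graphic, by Whitney's planarity criterion.

A consistent menu with a fourth generator would have type (i), and all its finite subfamilies would be graphic. ∎

## 6 An example with packs and spreads

**Example 2** Consider quarterly contracts. Besides plain contracts, an exchange would like to list the half-year strip $1+z$, the one-year pack $1+z+z^2+z^3$, and the one-year spread $1-z^4$. Any two of these can be listed together with the plain contracts, each time for a different reason:

- The strip and the spread satisfy Corollary 2(a), with $H$ generated by $-z$.
- The strip and the pack satisfy Corollary 2(b).
- The pack and the spread satisfy Corollary 2(c).

By Proposition 5, the last market is not a network market and cannot be enlarged. The following book shows what happens if all three combinations are listed. Each order is for one unit.

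| Side | Product | Limit price |
|---|---|---:|
| Buy | Strip of quarters 0, 1 | 200 |
| Sell | Strip of quarters 1, 2 | 200 |
| Buy | Pack of quarters 2 to 5 | 401 |
| Buy | Quarter 0 minus quarter 4 | 0 |
| Sell | Quarter 0 | 100 |
| Sell | Quarter 3 | 100 |
| Sell | Quarter 5 | 100 |

Every balanced execution is a multiple of $(1,1,1,1,2,1,1)$, so only the zero execution satisfies (1). Condition (2) then gives $\pi_0,\pi_3,\pi_5\le100$ from the last three orders. The strips give $\pi_2\le\pi_0$, and the spread gives $\pi_4\le\pi_0$. So the pack costs at most 400, although the unexecuted bid requires a price of at least 401. No consistent prices exist.

## 7 Summary

We described all finite rolling menus that guarantee integral clearing at consistent linear prices. They are built from flow, tension and chain menus by attaching finite gadgets, and membership is decidable. On one underlying, the singleton and swap market and the condor menus are the only possibilities, up to a common factor and signs.

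The results concern guarantees for all horizons. A menu outside our list may be consistent on a short horizon, and our proof gives no explicit bound on the horizon at which it fails. We also leave open whether the general decision problem can be solved in polynomial time.
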